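# Triangle Sweeps: Overshoot and a Geometry-Free Spectral Gap for Area-Weighted Direction Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

TriDE refines pairwise translation directions in synchronous sweeps that make each direction as coplanar as possible with the other sides of its triangles. Exact directions are fixed points of a sweep. We ask whether they attract it when every direction is an allowed candidate. On four cameras they do not, for any positive weights: the sweep multiplies a residual by $-2$ on a cubic curve, and almost every orbit equidistributes on a component of that curve. For more cameras we study the least-squares sweep that weights triangles by squared area. On the complete graph, for all noncoplanar cameras with no three collinear, its triangle Laplacian has nonzero spectrum in $[1,3]$ and top eigenvalue at least $2$, with strict inequality for almost every configuration. The full sweep is therefore unstable for almost every configuration. Moving each direction only halfway gives local convergence with asymptotic factor at most $1/2$, whatever the geometry. These spectral bounds hold up to $\varepsilon$ on $G(n,p)$, with high probability, once $p^2\gtrsim\varepsilon^{-2}\mu\log n$, where $\mu$ is the largest leverage score of a camera.

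## 1 Introduction

Global structure-from-motion computes camera locations from the directions of the baselines in a viewing graph [2]. These directions are measured one image pair at a time, but they are far from independent. A graph with $n$ cameras and $|E|$ edges carries $2|E|$ direction coordinates, and true directions have at most $3n-4$ degrees of freedom.

Chen, Wang, and Shi [1] exploit this redundancy through triangles. For camera centers $y_i\in\mathbb R^3$, the lines $g_{ij}^\star=[y_i-y_j]$ satisfy
$$\det(g^\star_{ij},g^\star_{jk},g^\star_{ki})=0 .$$
Their method, TriDE, lets every edge choose the candidate direction that best fits this equation, with the other two sides of each triangle held at their old values. They prove that one sweep recovers the truth from enough exact anchor edges and well-separated candidates. They also observe that exact states are fixed points.

With measurement noise, however, no edge is exact, and many candidates lie close to the truth. The relevant question is then dynamical: *if all directions are slightly wrong, do repeated sweeps lead to a consistent state?* Two things could go wrong. The three sides of a triangle all correct the same residual, so they may overshoot. Also, nearly flat scenes make triangle planes nearly parallel, so convergence might be arbitrarily slow.

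We answer the question for unrestricted candidates in two settings. For four cameras we solve the nonlinear iteration in closed form, including for TriDE's own score. For a least-squares score with area weights, on complete and sufficiently dense random graphs, we bound the spectrum of the linearized sweep. On complete graphs, overshoot occurs for almost every configuration, although it involves at most twenty modes. Slow asymptotic convergence does not occur: after halving the step, the rate does not deteriorate as the scene flattens.

## 2 Related Work

Exact recovery theorems for camera locations usually assume random or well-distributed cameras [3]. Triangle tests have been used to filter or reweight measured directions [4, 5]. TriDE [1] instead moves the directions. Its error bound assumes exact anchors and is inversely proportional to a well-distributedness constant, which tends to zero as the scene flattens. We know of no earlier analysis of the stability of its sweep.

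Triangle coplanarity is a system of collinearity constraints in the projective plane. Dvir, Garg, Oliveira, and Solymosi [6] use matrix scaling to bound the dimension of the deformation spaces of such systems. For our system we identify the kernel of the Jacobian exactly and bound all its other singular values, after an explicit normalization.

Our operator is a normalized sheaf Laplacian in the sense of Hansen and Ghrist [7], and grouping its terms by vertex is Garland's idea [8]. The closest exact spectral results concern stiffness matrices of complete frameworks in special position, such as centered points on a sphere [9, 10]. Our bounds need no special position. The overshoot bound reduces to the degree-four case of Sidelnikov's inequality [11]. Damping is the standard remedy for an unstable Jacobi iteration. What is new here is that one step size gives one rate for all geometries.

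The four-camera sweep turns out to be a simultaneous form of Schroeter's ruler construction of cubics [12]. The invariant cubic and its point of order two are classical; see Halbeisen and Hungerbühler [13]. We use them to solve the iteration.

The paper makes three contributions.

1. We solve the sweep on four cameras, and give unstable examples for TriDE's score on complete graphs of every order $n\ge6$.
2. For the area-weighted sweep on complete graphs, we prove a spectral gap and an overshoot bound that hold for every nondegenerate camera configuration.
3. We extend both bounds to Erdős–Rényi graphs under a leverage condition, with no well-distributedness assumption.

## 3 Problem Setup

Let $G=([n],E)$ be the viewing graph, and write $j\sim i$ for adjacency. A *state* assigns a direction $g_e\in\mathbb{RP}^2$ to each edge. We represent directions by unit vectors when convenient. A state is *exact* if it comes from camera locations.

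For $e=ij$ and a common neighbor $k$ with $g_{ik}\neq g_{jk}$, let $n_{e,k}$ be a unit normal to the plane spanned by $g_{ik}$ and $g_{jk}$. Given positive weights and $\nu\in\{1,2\}$, the *ideal sweep* updates all edges simultaneously by
$$g_e^+=\operatorname*{arg\,min}_{c\in\mathbb{RP}^2}\ \sum_k w_{e,k}\,|c^\top n_{e,k}|^\nu. \tag{1}$$
TriDE uses $\nu=1$ and keypoint-based weights, and it minimizes over a finite pool. Thus (1) with $\nu=1$ is TriDE with unrestricted candidates.

The spectral results use the following assumption.

**Assumption 3.1.** The cameras $y_1,\dots,y_n$ are not all coplanar, and no three are collinear.

## 4 The Area-Weighted Sweep

### 4.1 Weights and step size

Fix camera weights $\theta_i>0$; the default is $\theta_i=1$. The *area-weighted sweep* is (1) with $\nu=2$ and
$$w_{ij,k}=\theta_k\,\frac{|g_{ij}\times g_{ik}|^2\,|g_{ij}\times g_{jk}|^2}{|g_{ik}\times g_{jk}|^2}. \tag{2}$$
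The fraction uses only the current directions. At an exact state it is the squared area of triangle $ijk$, up to a factor depending only on $ij$. A sweep needs one pass over the triangles and one $3\times3$ eigenvector per edge.

For $0<\gamma\le1$, let $F_\gamma$ replace each $g_e$ by $[(1-\gamma)g_e+\gamma g_e^+]$, using unit representatives with positive inner product. We call $F_1$ the *full sweep* and $F_{1/2}$ the *half sweep*.

### 4.2 The triangle Laplacian

Put $v_{ij}=y_i-y_j$ and $N_{ijk}=v_{ij}\times v_{jk}=v_{jk}\times v_{ki}=v_{ki}\times v_{ij}$. Near $g^\star$, use the coordinates $g_{ij}=[v_{ij}+z_{ij}]$, where $z_{ij}\perp v_{ij}$ and $z_{ji}=-z_{ij}$. Define
$$\mathcal E(z)=\sum_{\text{triangles }ijk}\theta_i\theta_j\theta_k\big(N_{ijk}^\top(z_{ij}+z_{jk}+z_{ki})\big)^2,\qquad
\mathcal D(z)=\sum_{ij\in E}\ \sum_{k\sim i,j}\theta_i\theta_j\theta_k\,(N_{ijk}^\top z_{ij})^2 .$$
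The form $\mathcal D$ is the block diagonal of $\mathcal E$. When $\mathcal D$ is positive definite, the *triangle Laplacian* $L$ is the self-adjoint operator representing $\mathcal E$ in the inner product $\mathcal D$. The derivative of $F_\gamma$ at $g^\star$ is $I-\gamma L$ (Lemma A.1).

Let $\mathcal K$ be the space of *camera motions*: those $z$ for which $z_{ij}$ is the projection of $\xi_i-\xi_j$ onto $v_{ij}^\perp$, for some $\xi_1,\dots,\xi_n\in\mathbb R^3$. Then $\mathcal E$ vanishes on $\mathcal K$, and $\dim\mathcal K\le3n-4$.

### 4.3 Whitened cameras

Lift and whiten the cameras:
$$\bar y_i=\sqrt{\theta_i}\,(y_i,1),\qquad W=\sum_i\bar y_i\bar y_i^\top,\qquad x_i=W^{-1/2}\bar y_i\in\mathbb R^4 .$$
Then $\sum_i x_ix_i^\top=I_4$. The *leverage scores* $m_i=|x_i|^2$ sum to $4$. Set
$$\mu=\max_i m_i,\qquad \Phi=\sum_{i,j=1}^n\frac{\langle x_i,x_j\rangle^4}{m_im_j},\qquad \Lambda=2+\frac{\Phi-2}{10}.$$
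These quantities are invariant under affine transformations of the scene.

## 5 Theory at a Glance

We state the results here and prove them in Appendix A. The first two cover both scores in (1) and all positive weights, even weights that change between sweeps.

**Theorem 5.1 (Four cameras).** *Let $G=K_4$. Outside a proper algebraic set of initial states, the six directions lie on a smooth real cubic $\Gamma$ with the following property. In the group law of $\Gamma$, with a real flex as origin, all four triangles have the same sum $\sigma$, and the ideal sweep satisfies*
$$g_e^{(t)}=g_e^{(0)}+\frac{(-2)^t-1}{3}\,\sigma\qquad(e\in E,\ t\ge0). \tag{3}$$
*For almost every initial state, each sequence $(g_e^{(t)})_t$ is equidistributed on a connected component of $\Gamma$. In particular, it does not converge.*

This applies however close the start is to an exact state. Adding cameras does not always remove the instability.

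**Proposition 5.2 (Three corridors).** *Let $G$ be complete, with cameras at distinct nonzero points of the three coordinate axes and at least two on each axis. For $\omega>0$, define a state $g(\omega)$ as follows. The pair $(ae_r,be_{r+1})$ has direction $[ae_r-\omega be_{r+1}]$, with indices modulo $3$. A pair on one axis has the direction of that axis. Then $g(1)$ is exact, and the ideal sweep sends $g(\omega)$ to $g(\omega^{-2})$.*

Our main result describes the area-weighted sweep for arbitrary geometry.

**Theorem 5.3 (Complete graph).** *Let $G=K_n$ and let Assumption 3.1 hold. For any camera weights, $\mathcal D$ is positive definite, and the following hold.*

- *(a) **Gap.** The kernel of $L$ is $\mathcal K$, and all other eigenvalues lie in $[1,3]$. At most $5n$ of them exceed $1$.*
- *(b) **Overshoot.** We have $\lambda_{\max}(L)\ge\Lambda\ge2$. For fixed weights, $\Lambda>2$ outside a proper algebraic set of camera configurations.*
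- *(c) **Unstable modes.** At most $20$ eigenvalues exceed $2$. The multiplicity of $3$ is the dimension of the space of cubic forms on $\mathbb R^4$ that are singular at every $(y_i,1)$.*

**Theorem 5.4 (Erdős–Rényi graph).** *There is an absolute constant $C$ with the following property. Fix cameras satisfying Assumption 3.1, camera weights, and $\varepsilon,\zeta\in(0,1/2]$. Let $G\sim G(n,p)$, where*
$$p^2\ge C\varepsilon^{-2}\mu\log(n/\zeta).$$
*With probability at least $1-\zeta$, the form $\mathcal D$ is positive definite, $\ker L=\mathcal K$, all other eigenvalues lie in $[1-\varepsilon,3]$, and $\lambda_{\max}(L)\ge\Lambda-\varepsilon$.*

**Corollary 5.5 (Nonlinear dynamics).** *Work in the setting of Theorem 5.3 with $\varepsilon=0$, or on the event of Theorem 5.4.*

- *(a) Let $(1+\varepsilon)/2<\varrho<1$. From every start $z^{(0)}$ in some neighborhood of $g^\star$, half sweeps converge to an exact state at rate $O(\varrho^t)$. The limit is the $\mathcal D$-orthogonal projection of $z^{(0)}$ onto $\mathcal K$, up to $O(|z^{(0)}|^2)$.*
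- *(b) If $\Lambda>2+\varepsilon$, there is a neighborhood of $g^\star$ that almost every orbit of the full sweep starting in it leaves.*

**Table 1.** Spectral radius of the linearized area-weighted sweep on the complement of the camera motions, under Assumption 3.1.

| Graph | Condition | Full sweep | Half sweep |
|---|---|---|---|
| $K_4$ | none | $2$ | $1/2$ |
| $K_n$ | none | $\ge\Lambda-1\ge1$ | $\le1/2$ |
| $G(n,p)$, with probability $\ge1-\zeta$ | $p^2\ge C\varepsilon^{-2}\mu\log(n/\zeta)$ | $\ge\Lambda-1-\varepsilon$ | $\le(1+\varepsilon)/2$ |

**The step $1/2$ is optimal.** By Theorem 5.3, the eigenvalue $1$ occurs whenever $n\ge9$, and the eigenvalue $3$ occurs when $n=4$. Since $\max\{|1-\gamma|,|1-3\gamma|\}>1/2$ for $\gamma\neq1/2$, no other fixed step does as well over all complete graphs.

**The leverage condition.** For unit weights, $n\mu-1$ is the largest squared Mahalanobis distance of a camera from the centroid. If this is bounded, $np^2\gtrsim\log n$ suffices, however flat the scene is. This is the order at which every edge first lies in a triangle. For example, independent uniform cameras on a sphere have $n\mu\to4$ and $\Phi\to11/5$, so both parts of Corollary 5.5 apply for small $\varepsilon$.

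Outlying cameras can be handled by weights. If no four cameras are coplanar, Forster's theorem [14] gives an invertible $T$ for which the unit vectors along $T(y_i,1)$ have second-moment matrix $I_4/4$. The weights $\theta_i=|T(y_i,1)|^{-2}$, which depend on the cameras, then give $\mu=4/n$.

**Why a few full sweeps still help.** On $K_n$, consider centered noise with identity covariance in the inner product $\mathcal D$. Its expected energy is $n(n-1)$. By Theorem 5.3, after $t\ge1$ linearized full sweeps the expected energy is at most $8n+20\cdot4^t$. For large $n$, the first sweep therefore removes almost all the noise, and the instability can appear only later.

## 6 Conclusion and Limitations

Exact directions need not attract the triangle sweep that fixes them. For area weights on complete graphs, they generically repel it. Halving the step repairs this, with an asymptotic rate independent of the cameras.

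The spectral theorems concern the squared score with unrestricted candidates. For TriDE's absolute score we prove only Theorem 5.1 and Proposition 5.2. These do not conflict with [1], where false candidates are separated from the truth. Corollary 5.5 is local and does not treat gross outliers. Its rate is free of the geometry, but its neighborhood, and the comparison between $\mathcal D$ and angular error, are not. We report no experiments.

## Appendix A Theory: Stability of Triangle Sweeps

Section A.1 reduces local stability to the spectrum of $L$. Sections A.2 and A.3 treat the complete graph, and Sections A.4 and A.5 treat random graphs. Assumption 3.1 holds throughout these five sections. Section A.6 solves the two explicit examples.

### A.1 Linearization and local dynamics

**Lemma A.1 (Linearization).** *If $\mathcal D$ is positive definite, then $F_\gamma$ is smooth near $g^\star$, fixes all nearby exact states, and has derivative $I-\gamma L$ at $g^\star$.*

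*Proof.* At $g^\star$, the matrix $\sum_kw_{e,k}n_{e,k}n_{e,k}^\top$ has the one-dimensional kernel $g_e^\star$. Its bottom eigenvector is therefore smooth nearby, and it equals $g_e$ at every nearby exact state.

Write a candidate for $ij$ as $c=[v_{ij}+z']$. Expanding the determinant gives
$$c^\top n_{ij,k}=\pm\frac{N_{ijk}^\top(z'+z_{jk}+z_{ki})}{|v_{ij}|\,|N_{ijk}|}+O(|z|^2+|z'|^2).$$
At $g^\star$, the weight (2) equals $\theta_k|N_{ijk}|^2/|v_{ij}|^4$. Up to third-order terms, the score is thus
$$|v_{ij}|^{-6}\sum_k\theta_k\big(N_{ijk}^\top(z'+z_{jk}+z_{ki})\big)^2 .$$
To first order, the update minimizes $\mathcal E$ over the block $ij$ with the other blocks fixed. That minimizer is $z_{ij}-(Lz)_{ij}$. A step $\gamma$ multiplies the correction by $\gamma$. ∎

**Lemma A.2 (Local dynamics).** *Suppose that $\mathcal D$ is positive definite and $\ker L=\mathcal K$. Let $\varrho_0$ be the maximum of $|1-\gamma\lambda|$ over the nonzero eigenvalues of $L$. If $\varrho_0<1$, the conclusion of Corollary 5.5(a) holds for $F_\gamma$ and every $\varrho\in(\varrho_0,1)$. If $\varrho_0>1$, the conclusion of Corollary 5.5(b) holds for $F_\gamma$.*

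*Proof.* Use the norm given by $\mathcal D$. The derivative of the map from cameras to directions has image $\mathcal K$. Restricting this map to a complement of the kernel of its derivative gives a manifold of exact states tangent to $\mathcal K$. Choose coordinates $(a,b)\in\mathcal K\times\mathcal K^\perp$ that agree with $z$ to first order and in which this manifold is $b=0$. Since $F_\gamma(a,0)=(a,0)$,
$$F_\gamma(a,b)=\big(a,(I-\gamma L)b\big)+O\big((|a|+|b|)\,|b|\big).$$

Suppose $\varrho_0<\varrho<1$, and let $\eta=|a_0|+|b_0|$ be small. While $|a_t|+|b_t|\le2\eta$, we have $|b_{t+1}|\le\varrho|b_t|$ and $|a_{t+1}-a_t|=O(\eta|b_t|)$. The total movement of $a$ is $O(\eta^2)$, so this bound persists by induction. The first claim follows.

Suppose $\varrho_0>1$. Split the space into the eigenspaces of $I-\gamma L$ of modulus at most $1$ and those of modulus at least some $\varrho_1>1$. On a small ball, the nonlinear part of $F_\gamma$ is $\eta$-Lipschitz, with $\varrho_1-2\eta>1+2\eta$. Let two orbits stay in this ball, and split their difference accordingly as $(\Delta^c,\Delta^u)$. If $|\Delta^u|>|\Delta^c|$, then after one step
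$$|\Delta^u_+|\ge(\varrho_1-2\eta)|\Delta^u|,\qquad|\Delta^c_+|\le(1+2\eta)|\Delta^u| .$$
The inequality then persists and $|\Delta^u|$ is unbounded, a contradiction. The trapped starts therefore form a Lipschitz graph over a subset of a proper subspace, which is a null set. ∎

Corollary 5.5 follows from Lemma A.2 and Theorems 5.3 and 5.4.

### A.2 Whitened model and notation

Let $U_{ij}=\{x_i,x_j\}^\perp\subset\mathbb R^4$, with orthogonal projection $P_{ij}$. Define $u_{ij}$ by
$$\langle u_{ij},w\rangle=\det\big(x_i,x_j,W^{-1/2}(z_{ij},0),w\big)\qquad(w\in\mathbb R^4).$$
Then $u_{ij}=u_{ji}$, and $z_{ij}\mapsto u_{ij}$ is an isomorphism from $v_{ij}^\perp$ onto $U_{ij}$. We identify $z$ with $u$ and put $\|u\|^2=\sum_{ij\in E}|u_{ij}|^2$. From now on, adjoints and orthogonal complements refer to this norm.

With $\kappa=\det W^{-1/2}$, subtracting columns gives
$$\langle u_{ij},x_k\rangle=\kappa\sqrt{\theta_i\theta_j\theta_k}\;N_{ijk}^\top z_{ij}.$$
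Multiply both forms by $\kappa^2$, which does not change $L$. Then
$$\mathcal D=\sum_{ij\in E}\sum_{k\sim i,j}\langle u_{ij},x_k\rangle^2,\qquad
\mathcal E=\sum_{\text{triangles}}r_{ijk}^2,\qquad r_{ijk}=\langle u_{ij},x_k\rangle+\langle u_{jk},x_i\rangle+\langle u_{ki},x_j\rangle .$$
Cauchy–Schwarz gives $\mathcal E\le3\mathcal D$. Expand the squares, and assign each cross term to the vertex shared by its two edges:
$$\mathcal E=\mathcal D+\sum_i\sum_{j,k\sim i}\mathbf 1_{jk\in E}\,\langle u_{ij},x_k\rangle\langle u_{ik},x_j\rangle . \tag{4}$$
The inner sum is over ordered pairs.

Let $\Pi_i$ project onto $x_i^\perp$. Take $p=1$ for the complete graph, and define operators on the three-dimensional spaces $x_i^\perp$ by
$$M_i=p^{-1/2}\sum_{j\sim i}u_{ij}\,(\Pi_ix_j)^\top .$$
Each $M_i$ is traceless, since $u_{ij}\perp x_i,x_j$. Let $Su$ and $Au$ be the families of symmetric and skew parts of the $M_i$, with the Frobenius norm. Then
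$$\|Su\|^2-\|Au\|^2=\sum_i\operatorname{tr}M_i^2=\frac1p\sum_i\sum_{j,k\sim i}\langle u_{ij},x_k\rangle\langle u_{ik},x_j\rangle, \tag{5}$$
where the terms with $j=k$ vanish. Each edge has two endpoints, so also
$$\|Su\|^2+\|Au\|^2=\sum_i\|M_i\|_F^2\le2\|u\|^2\max_i\Big\|\frac1p\sum_{j\sim i}x_jx_j^\top\Big\|. \tag{6}$$
Let $X=(X_i)$ be a family of symmetric operators on the spaces $x_i^\perp$, extended by $X_ix_i=0$. Then
$$(S^*X)_{ij}=p^{-1/2}P_{ij}(X_ix_j+X_jx_i). \tag{7}$$
The same formula gives $A^*$ on skew families.

**Lemma A.3 (Skew parts are camera motions).** *The range of $A^*$ is $\mathcal K$.*

*Proof.* For $\xi_i\in\mathbb R^3$, put $\bar\xi_i=W^{-1/2}(\xi_i,0)$ and define $\Omega_i$ by $\langle\Omega_ix,w\rangle=\det(x_i,x,\bar\xi_i,w)$. This is a skew operator on $x_i^\perp$. The map $\xi_i\mapsto\Omega_i$ is injective, so by dimension it gives every such operator. Moreover,
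$$\langle\Omega_ix_j+\Omega_jx_i,w\rangle=\det(x_i,x_j,\bar\xi_i-\bar\xi_j,w).$$
Thus $\Omega_ix_j+\Omega_jx_i$ is the vector $u_{ij}\in U_{ij}$ of the camera motion $\xi$. Now apply (7) for $A^*$. ∎

Let $c_{ij}$ and $s_{ij}$ be the cosine and sine of the angle between $x_i$ and $x_j$.

**Lemma A.4 (Cubic test fields).** *For any graph,*
$$\|S\|^2\ge\frac1{5p}\sum_{ij\in E}m_im_js_{ij}^4 .$$

*Proof.* Let $R$ be $\sqrt6$ times the symmetrization of a standard Gaussian tensor in $(\mathbb R^4)^{\otimes3}$. Its law is orthogonally invariant. In any orthonormal basis, entries with different index multisets are independent. For distinct $a,b,c$, the entry $R_{abc}$ has variance $1$ and $R_{aab}$ has variance $2$.

Let $X_i$ be the traceless part of the form $R(x_i,\cdot,\cdot)$ on $x_i^\perp$. Choose a basis with $x_i=\sqrt{m_i}\,e_1$. The six off-diagonal entries contribute $6m_i$ to $\mathbb E\|X_i\|_F^2$. The diagonal contributes $4m_i$ after its trace is removed. Hence $\mathbb E\|X\|^2=10\sum_im_i=40$.

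Fix $ij\in E$ and abbreviate $c=c_{ij}$, $s=s_{ij}$. Choose the basis so that also $x_j=\sqrt{m_j}\,(ce_1+se_2)$. Then $U_{ij}=\operatorname{span}(e_3,e_4)$. For $f\in\{3,4\}$, the trace corrections do not contribute, and
$$\begin{aligned}\langle X_ix_j+X_jx_i,e_f\rangle&=\sqrt{m_im_j}\;s\,\big[R_{12f}+R(ce_1+se_2,\,se_1-ce_2,\,e_f)\big]\\&=\sqrt{m_im_j}\;s\,\big[2s^2R_{12f}+cs\,(R_{11f}-R_{22f})\big].\end{aligned}$$
This has variance $m_im_js^2(4s^4+4c^2s^2)=4m_im_js^4$. By (7),
$$\mathbb E\|S^*X\|^2=\frac8p\sum_{ij\in E}m_im_js_{ij}^4 .$$
Divide by $\mathbb E\|X\|^2=40$. ∎

**Lemma A.5 (Fourth moments).** *We have $2\le\Phi\le4$ and $\frac15\sum_{i<j}m_im_js_{ij}^4=\Lambda-1$. For fixed weights, $\Phi>2$ outside a proper algebraic set of configurations.*

*Proof.* Whitening gives $\sum_{i,j}m_im_j=16$ and $\sum_{i,j}m_im_jc_{ij}^2=4$. Hence $\Phi=\sum_{i,j}m_im_jc_{ij}^4\le4$, and
$$\sum_{i<j}m_im_js_{ij}^4=\tfrac12(16-8+\Phi)=5(\Lambda-1).$$

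The lower bound is Sidelnikov's inequality, whose proof is short. Let $Q=\sum_ix_i^{\otimes4}/m_i$ and $J_{abcd}=(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/3$. Then $\|Q\|^2=\Phi$, $\langle Q,J\rangle=4$, and $\|J\|^2=8$. Cauchy–Schwarz gives $\Phi\ge2$.

Finally, $\Phi$ is a rational function of the cameras. Collapse the cameras onto four affinely independent points, using all four. The $x_i$ then lie on four orthogonal lines, and $\Phi=4$. So $\Phi$ is not identically $2$. ∎

### A.3 The complete graph

*Proof of Theorem 5.3.* Since $\sum_kx_kx_k^\top=I$ and $u_{ij}\perp x_i,x_j$, we have $\mathcal D=\|u\|^2$. Equations (4) and (5) give the exact decomposition
$$L=I+S^*S-A^*A. \tag{8}$$

(a) The operator $L$ vanishes on $\mathcal K$. By Lemma A.3, $A$ vanishes on $\mathcal K^\perp$. So $L=I+S^*S$ on $\mathcal K^\perp$, and all eigenvalues there are at least $1$. They are at most $3$ because $\mathcal E\le3\mathcal D$. The symmetric parts of the $M_i$ are traceless, so $\operatorname{rank}S\le5n$.

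(b) Both $L$ and $A^*A$ preserve $\mathcal K$ and $\mathcal K^\perp$. By (8), so does $S^*S$. For $u\in\mathcal K$, equation (8) gives $\|Au\|^2=\|u\|^2+\|Su\|^2$. Combining this with (6) yields $\|Su\|^2\le\frac12\|u\|^2$.

On the other hand, Lemmas A.4 and A.5 give $\|S\|^2\ge\Lambda-1\ge1$. The top eigenvalue of $S^*S$ is therefore attained on $\mathcal K^\perp$, and
$$\lambda_{\max}(L)=1+\|S\|^2\ge\Lambda .$$
Generic strictness is the last claim of Lemma A.5.

(c) Let $d$ map $u$ to $(r_{ijk})_{i<j<k}$. Then $L=d^*d$ has the same nonzero spectrum as $dd^*$. Regard an arbitrary vector $(r_{ijk})_{i<j<k}$ as a symmetric tensor in $(\mathbb R^n)^{\otimes3}$ that vanishes on repeated indices. Then $\sum_{i<j<k}r_{ijk}^2=\frac16\langle r,r\rangle$ and $(d^*r)_{ij}=P_{ij}\sum_kr_{ijk}x_k$.

The matrix $H=(\langle x_i,x_j\rangle)_{i,j}$ is an orthogonal projection of rank four. Let $H_a$ denote its action on tensor slot $a$. By the symmetry of $r$,
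$$\|d^*r\|^2\le\sum_{i<j}\Big|\sum_kr_{ijk}x_k\Big|^2=\tfrac16\big\langle r,(H_1+H_2+H_3)r\big\rangle. \tag{9}$$
The three projections commute, so their sum has eigenvalues in $\{0,1,2,3\}$. Among symmetric tensors, its $3$-eigenspace consists of the tensors $r_{ijk}=R(x_i,x_j,x_k)$ with $R$ a symmetric trilinear form on $\mathbb R^4$. This space has dimension $20$. The min-max principle now shows that at most $20$ eigenvalues of $dd^*$ exceed $2$.

By (9), an eigenvector of $dd^*$ with eigenvalue $3$ has this form. It vanishes on repeated indices exactly when $R(x_i,x_i,\cdot)=0$ for every $i$, that is, when the cubic is singular at every $x_i$. Conversely, for such an $R$,
$$\sum_kr_{ijk}x_k=R(x_i,x_j,\cdot)\in U_{ij},$$
so equality holds in (9), and $r$ is an eigenvector with eigenvalue $3$. Undoing the whitening proves (c). When $n=4$, these cubics are spanned by the four squarefree monomials in the basis dual to $x_1,\dots,x_4$. ∎

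### A.4 Probabilistic ingredients

We use the matrix Bernstein inequality [15]. Let $Y_a$ be independent, centered, symmetric $D\times D$ matrices with $\|Y_a\|\le b$ and $\|\sum_a\mathbb EY_a^2\|\le v$. Then
$$\mathbb P\Big\{\Big\|\sum_aY_a\Big\|\ge t\Big\}\le2D\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**Lemma A.6 (Concentration).** *Let $0<\delta\le1/20$ and $p^2\ge C'\delta^{-2}\mu\log(n/\zeta)$, where $C'$ is a large absolute constant. With probability at least $1-\zeta$, the following hold for all $i\neq j$.*

- *(E1) $\big|p^{-2}\sum_{k\sim i,j}\langle w,x_k\rangle^2-|w|^2\big|\le\delta|w|^2$ for all $w\in U_{ij}$.*
- *(E2) $\big\|p^{-1}\sum_{k\sim i}x_kx_k^\top\big\|\le1+\delta$.*
- *(E3) For all vectors $w_k\in\mathbb R^4$,*
$$\Big|\sum_{k,l\sim i,\ k\ne l}(\mathbf 1_{kl\in E}-p)\langle w_k,x_l\rangle\langle w_l,x_k\rangle\Big|\le\delta p^2\sum_{k\sim i}|w_k|^2 .$$
- *(E4) $p^{-1}\sum_{kl\in E}m_km_ls_{kl}^4\ge5(\Lambda-1)-\delta$.*

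*Proof.* For (E1), the summands $(\mathbf 1_{k\sim i,j}-p^2)x_kx_k^\top$ with $k\ne i,j$ are independent. Apply Bernstein with $(b,v,t)=(\mu,p^2\mu,\delta p^2)$. For (E2), use $(\mu,p\mu,\delta p)$. For (E4), use the scalar case with $(\mu,8p\mu,\delta p)$, together with Lemma A.5 and $\mu\le1$.

For (E3), condition on the edges at $i$ and assume that (E2) holds at $i$. The edges between neighbors of $i$ remain independent. For neighbors $k<l$, let $B_{kl}$ have the blocks $x_lx_k^\top$ at position $(k,l)$ and $x_kx_l^\top$ at position $(l,k)$, and zeros elsewhere. The quadratic form in (E3) is that of $\sum_{k<l}(\mathbf 1_{kl\in E}-p)B_{kl}$, a matrix of order at most $4n$.

We have $\|B_{kl}\|\le\mu$. The square $B_{kl}^2$ is block diagonal, with blocks $m_kx_lx_l^\top$ at $(k,k)$ and $m_lx_kx_k^\top$ at $(l,l)$. The variance parameter is therefore at most
$$p\mu\Big\|\sum_{l\sim i}x_lx_l^\top\Big\|\le2p^2\mu .$$
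Take $t=\delta p^2$.

Each of these $O(n^2)$ applications fails with probability at most $8n\exp(-\delta^2p^2/(17\mu))$. A union bound finishes the proof. ∎

### A.5 Erdős–Rényi graphs

*Proof of Theorem 5.4.* Apply Lemma A.6 with $\delta=\varepsilon/10$. By (E1),
$$(1-\delta)\|u\|^2\le p^{-2}\mathcal D\le(1+\delta)\|u\|^2 ,$$
so $\mathcal D$ is positive definite. Let $\tilde L$ represent $p^{-2}\mathcal E$ in the norm $\|\cdot\|$. Apply (E3) at every vertex in (4), and use (5). Since each edge is counted twice,
$$\|\tilde L-(I+S^*S-A^*A)\|\le3\delta. \tag{10}$$

We have $\tilde L=0$ on $\mathcal K$ and $A=0$ on $\mathcal K^\perp$. Hence on $\mathcal K^\perp$,
$$\frac{\mathcal E}{\mathcal D}\ge\frac{1-3\delta}{1+\delta}\ge1-\varepsilon .$$
By the min-max principle, $\ker L=\mathcal K$ and all other eigenvalues are at least $1-\varepsilon$. They are at most $3$ because $\mathcal E\le3\mathcal D$.

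For the top eigenvalue, let $P$ project onto $\mathcal K$ and put $P'=I-P$. Since $P'\tilde LP=0$ and $P'A^*=0$, inequality (10) gives $\|P'S^*SP\|\le3\delta$. For $u\in\mathcal K$, inequalities (10) and (6), with (E2), give
$$\|u\|^2+\|Su\|^2-\|Au\|^2\le3\delta\|u\|^2,\qquad\|Su\|^2+\|Au\|^2\le2(1+\delta)\|u\|^2 .$$
Adding them shows that $\|SP\|^2\le(1+5\delta)/2$. Combining these bounds with Lemma A.4 and (E4),
$$\Lambda-1-\frac\delta5\le\|S\|^2\le\max\Big\{\frac{1+5\delta}2,\ \|SP'\|^2\Big\}+3\delta .$$
Because $\Lambda\ge2$ and $\delta\le1/20$, the maximum must be its second entry. Thus $\|SP'\|^2\ge\Lambda-1-4\delta$, and (10) gives $\|\tilde L\|\ge\Lambda-7\delta$. Finally, $\Lambda\le11/5$ implies
$$\lambda_{\max}(L)\ge\frac{\Lambda-7\delta}{1+\delta}\ge\Lambda-10\delta=\Lambda-\varepsilon .\qquad∎$$

### A.6 Four cameras and three corridors

*Proof of Theorem 5.1.* Each edge of $K_4$ has two triangles. When their two planes are distinct, the score (1) vanishes exactly at their intersection. The update then depends on neither $\nu$ nor the weights.

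**Dynamics on a cubic.** Let $\Gamma$ be a smooth cubic with a flex as origin, so that three distinct points are collinear exactly when their sum is zero. Let $\tau$ have order two, and choose $a,b,c\in\Gamma$ distinct modulo $\tau$. Consider the state
$$g_{12}=a,\quad g_{13}=b,\quad g_{23}=c,\quad g_{34}=a+\tau,\quad g_{24}=b+\tau,\quad g_{14}=c+\tau. \tag{11}$$
Every triangle has sum $\sigma=a+b+c$.

For either triangle at $e$, the line through its other two directions meets $\Gamma$ a third time at $g_e-\sigma$. The two lines differ, since four distinct points of $\Gamma$ cannot be collinear. Hence $g_e^+=g_e-\sigma$ for every $e$. The new state again has the form (11), with triangle sum $\sigma-3\sigma=-2\sigma$. Summing the geometric series gives (3).

**Generic states have this form.** This is Schroeter's theorem [12, 13], and we include a short proof. Over $\mathbb C$, the data consisting of a smooth cubic, a translation of order two, and three points on the cubic form a variety of dimension $9+3=12$. Restrict to the nonempty open subset where the six points (11) and their six updates are twelve distinct points.

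On this subset, the map to $(\mathbb P^2)^6$ is injective. Indeed, the six points determine their updates by intersecting lines. Twelve distinct points lie on at most one smooth cubic, by Bézout's theorem, and then $\tau=g_{34}-g_{12}$. The image is therefore constructible of dimension $12$, so it contains a nonempty Zariski-open set. For a real state in the image, uniqueness forces $\Gamma$ and the translation to be real. A smooth real cubic has a real flex, which we take as origin.

**Equidistribution.** The group $\Gamma(\mathbb R)$ is isomorphic to $\mathbb R/\mathbb Z$ or to $\mathbb R/\mathbb Z\times\mathbb Z/2$. For fixed $(\Gamma,\tau)$, independent Haar-distributed $a,b,c$ give a Haar-distributed $\sigma$. The integers $k_t=((-2)^t-1)/3$, for $t\ge1$, are distinct and odd.

Weyl's theorem [16, Ch. 1, Thm. 4.1] states that for distinct integers $k_t$, the sequence $k_t\alpha$ is equidistributed modulo one for almost every $\alpha$. So for almost every $\sigma$, the sequence $g_e^{(0)}+k_t\sigma$ is equidistributed on the component containing $g_e^{(0)}-\sigma$. By Fubini's theorem, the exceptional data form a null set in the $12$-dimensional real parameter manifold. Their image under the smooth map (11) is also null. ∎

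*Proof of Proposition 5.2.* By cyclic symmetry, it suffices to treat edges within the first axis and edges between the first two axes.

Consider the edge $(ae_1,be_2)$. A third camera $ce_3$ gives the plane spanned by $be_2-\omega ce_3$ and $ce_3-\omega ae_1$. This plane contains
$$(be_2-\omega ce_3)+\omega(ce_3-\omega ae_1)=-\omega^2(ae_1-\omega^{-2}be_2).$$
A third camera on either of the first two axes gives the plane $\operatorname{span}(e_1,e_2)$, which contains the same vector. Both kinds of plane occur, and they are distinct. So $[ae_1-\omega^{-2}be_2]$ is the unique zero of the score.

For an edge within the first axis, the nondegenerate triangles give the planes $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(e_1,e_3)$. Its update is therefore $[e_1]$. ∎
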